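\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\title{When can an efficient estimator of the inverse regression matrix
be positive semidefinite?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
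\maketitle

\begin{abstract}
Let $X\in\R^p$, $p\ge3$, and $Y\in[0,1]$. Suppose that the coordinates of
$\E[X|Y=y]$ are $s$-H\"older, with $1/4<s\le1/2$, and that the residuals
are conditionally sub-Gaussian. All entries of $\Cov(\E[X|Y])$ can then be
estimated efficiently from $n$ observations, uniformly over the model and
whatever $p$ is. We prove that a positive semidefinite estimator can do so
if and only if $\log p=o(n^{1-1/(4s)})$, and we find the exact order of the
minimax excess error. If each entry is computed from the response and its
own pair of covariates, positivity and efficiency are incompatible already
for $p=3$. For $s<1/2$, such an estimator fails to attain the root-$n$ rate
in mean square at some fixed density. Finally, setting the negative
eigenvalues to zero destroys the efficiency of any pairwise estimator once
$p\ge n^{1-1/(4s)}$.
\end{abstract}

\section{Introduction}

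Suppose that a real response depends on a vector $X$ of $p$ covariates
through a few linear forms,
\[
Y=\phi(\upsilon_1^\top X,\dots,\upsilon_J^\top X,\epsilon).
\]
Sliced inverse regression (Li, 1991) looks for the $\upsilon$'s among the
leading eigenvectors of
\[
\Sigma=(\sigma_{ij})=\Cov(\E[X|Y]).
\]
Root-$n$ estimators of this matrix were studied by Hsing and Carroll (1992),
Zhu and Ng (1995) and Zhu and Fang (1996), and growing dimensions by Lin,
Zhao and Liu (2018).

Da Veiga, Loubes and Sol\'is (2011), cited below as DLS, estimate each
$\sigma_{ij}$ efficiently from the sample of $(X_i,X_j,Y)$. They extend the
method of Laurent (1996) and Da Veiga and Gamboa (2013). Other efficient
estimators of the diagonal entries are given by Klein and Rochet (2023) and
Dette and Han (2026). The guarantee of DLS concerns one entry at a time, so
it is insensitive to $p$. Their matrix, however, need not be positive
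semidefinite, and they propose to replace its negative eigenvalues by zero.
Loubes, Marteau and Sol\'is (2013) discuss the same repair when $p$ is
large.

We ask whether the entrywise guarantee can be kept while making the matrix
positive. When the loss is a norm of $\hS-\Sigma$, projection on the positive
cone at most doubles the error. This is the principle behind eigenvalue
truncation (Politis, 2011) and projection in the maximum norm (Zhao, Roeder
and Liu, 2014; Datta and Zou, 2017). It does not protect the mean squared
error of an individual entry. Obstructions to positivity are classical for
unbiased quadratic estimators (LaMotte, 1973), but we know of no published
lower bound for $\Sigma$ that separates positive estimators from
unrestricted ones.

We measure an estimator by the worst-case excess of its entrywise root mean
squared error over the efficiency bound. Put
\begin{equation}\label{eq:rate}
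d_n=n^{1/(2s+1)},\qquad
r_n(d)=\Bigl(\frac{\min(d,d_n)}{n^2}\Bigr)^{2s/(4s+1)},
\end{equation}
so that $r_n(\infty)=n^{-2s/(2s+1)}$. For an $s$-H\"older curve
$\E[X|Y=y]$ with $1/4<s\le1/2$, sub-Gaussian residuals and $p\ge3$, we
obtain the following minimax orders.
\begin{center}
\begin{tabular}{lll}
\toprule
Estimators & Excess error & Efficiency is possible\\
\midrule
unrestricted & $r_n(1)$ & always\\
positive & $r_n(\log p)$ & iff $\log p=o(n^{1-1/(4s)})$\\
positive, rotation equivariant & $r_n(p)$ & iff $p=o(n^{1-1/(4s)})$\\
positive, pairwise & $r_n(\infty)$ & never\\
\bottomrule
\end{tabular}
\end{center}
For the third line the assumptions are imposed in every direction, and for
the others on each coordinate. The first line is the familiar rate for
quadratic functionals (Bickel and Ritov, 1988; Birg\'e and Massart, 1995;
Robins et al., 2009), and serves only as a benchmark. Our contribution is
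the other three lines, together with a lower bound at a fixed density and a
lower bound for the repair proposed by DLS.

The main construction is a law for the samples of three covariates. Any two
of them look exactly as they would under a mixture of members of the model,
yet no positive matrix agrees with the three pairs. Correlations that are
possible in pairs and impossible together go back to Vorob'ev (1962). What
we use here is that sampling noise makes them jointly realizable at the
level of the data.

Section~\ref{sec:method} describes the estimators, and
Section~\ref{sec:main} states the assumptions and the results.
Section~\ref{sec:constr} builds the unfavourable laws. The proofs and the
technical lemmas are in Sections~\ref{sec:proofs} and~\ref{sec:tech}.

\section{Methodology}\label{sec:method}

We observe independent copies $(X_t,Y_t)$, $t=1,\dots,n$, of
$(X,Y)\in\R^p\times[0,1]$. Write $m(y)=\E[X|Y=y]$, $\varepsilon=X-m(Y)$,
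$\bar m=m(Y)-\E X$, and
\[
H=\bar m\bar m^\top+\bar m\varepsilon^\top+\varepsilon\bar m^\top,\qquad
C_{ij}=\Var(H_{ij}).
\]
Then $\E H=\Sigma$, and $C_{ij}$ is the semiparametric bound in Theorem~2 of
DLS. Let $\bar H$ be the sample average of $H$.

Order the observations by increasing $Y_t$, breaking ties by index. Let $\X$
and $\M$ be the $n\times p$ matrices with rows $X_t^\top$ and
$m(Y_t)^\top$. For a symmetric $n\times n$ matrix $R$ with $R\one=\one$, put
\[
S(R)=n^{-1}\X^\top R\,\X-\bar X\bar X^\top .
\]
This matrix is unchanged by a translation of $X$. We use three choices
of~$R$.
\begin{itemize}
\item Cut $[0,1]$ into $\lceil d_n\rceil$ equal intervals, and group the
indices $t$ according to the interval containing $Y_t$. Let $\Pi^*$ be the
orthogonal projection on the vectors that are constant on each group. Then
$S(\Pi^*)$ is Li's estimator.
\item For a power of two $k\le n/2$, form the slices
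$I_b=\{t:(b-1)n/k<t\le bn/k\}$, $b=1,\dots,k$. Let $\Pi_k$ be the
corresponding projection.
\item Let $D_k$ have entry $1/(|I_b|-1)$ at $(t,t')$ if $t\ne t'$ both lie in
$I_b$, and zero elsewhere. Then $S(D_k)$ is the bias-corrected slicing
estimator, as in Zhu and Ng (1995).
\end{itemize}

\begin{prop}[Linearization]\label{prop:lin}
Assume $\E X=0$. For $u\in\R^p$ put $\mu=\M u$ and $\xi=(\X-\M)u$. Then
\begin{equation}\label{eq:lin}
u^\top(S(R)-\bar H)u=\frac{\mu^\top(R-I)\mu+2\xi^\top(R-I)\mu
+\xi^\top R\xi}{n}-(u^\top\bar X)^2 .
\end{equation}
If $k_0$ divides $k$, the matrix
$W=S(\Pi_{k_0})+n^{-1}\M^\top(I-\Pi_{k_0})\M$ is positive semidefinite, and
\begin{equation}\label{eq:cone}
u^\top(S(D_k)-W)u=\frac{\mu^\top(D_k-I)\mu+2\xi^\top D_k(I-\Pi_{k_0})\mu
+\xi^\top(D_k-\Pi_{k_0})\xi}{n}.
\end{equation}
\end{prop}

The matrix $W$ is not observable. Its role is to show that $S(D_k)$ lies
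much closer to the positive cone than to $\Sigma$, so that a projection can
preserve the efficient constant.

For $1\le d\le d_n$ define
\[
K=K(d)=(n^2/d)^{1/(4s+1)},
\]
let $k$ be the power of two in $(K/4,K/2]$, and set $S_d=S(D_k)$. For
$d>d_n$ set $S_d=S(\Pi^*)$. When $s>1/4$ and $d\le d_n$,
\begin{equation}\label{eq:K}
d\le d_n\le K\le n,\qquad r_n(d)=K^{-2s}=\sqrt{Kd}/n .
\end{equation}
We write $M_+$ for a symmetric matrix $M$ with its negative eigenvalues
replaced by zero. We write $M^\sharp$ for a positive semidefinite matrix
nearest to $M$ in the norm $\|M\|_{\max}=\max_{ij}|M_{ij}|$. Among such
matrices we take the one of least Frobenius norm.

\section{Main Results}\label{sec:main}

\subsection{Notations and Assumptions}

Fix $0<s\le1$. We call $u\in\R^p$ \emph{regular} if, for all
$y,y'\in[0,1]$ and $z\in\R$,
\[
|u^\top(m(y)-m(y'))|\le|y-y'|^s,\qquad
\E[\exp(z\,u^\top\varepsilon)\,|\,Y]\le e^{z^2/2}.
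\]
The regular vectors form a symmetric convex set, by H\"older's inequality.

\begin{assumption}\label{ass:1}
The coordinate vectors $e_1,\dots,e_p$ are regular.
\end{assumption}
\begin{assumption}\label{ass:2}
Every unit vector is regular.
\end{assumption}

These define classes of laws $\cP$ and $\cP^\circ\subset\cP$, respectively.
The law of $Y$ is arbitrary.

An estimator is a measurable function of the sample with values in the
symmetric matrices. It may depend on $s$. It is
\begin{itemize}
\item \emph{positive} if its values are positive semidefinite;
\item \emph{pairwise} if $\hat\sigma_{ij}$ depends only on the sample of
$(X_i,X_j,Y)$, for all $i,j$, including $i=j$;
\item \emph{equivariant} if replacing every $X_t$ by $OX_t$, with $O$
orthogonal, turns $\hS$ into $O\hS O^\top$.
\end{itemize}
The estimator of DLS is pairwise when each preliminary density estimate is
computed from the variables that it concerns. The estimators $S_d$ are
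pairwise and equivariant.

With $\|Z\|_2=(\E Z^2)^{1/2}$, the excess error over a class $\mathcal Q$ is
\[
\Delta(\hS;\mathcal Q)=\sup_{P\in\mathcal Q}\max_{i,j}
\Bigl\{\|\hat\sigma_{ij}-\sigma_{ij}\|_2-\sqrt{C_{ij}/n}\Bigr\}.
\]
A sequence of estimators is \emph{efficient} if
$\sqrt n\,\Delta(\hS;\cP)\to0$. The dimension may depend on $n$ in any way.
The constants $c,C,n_0$ depend only on $s$. The notation $\asymp$ stands for
two-sided bounds with such constants, valid for all $n\ge n_0$ and $p\ge3$.

Let $\mathcal B$ be the Banach space of $s$-H\"older functions on $[0,1]$
with zero integral. Its norm is the H\"older constant $[g]_s$, which bounds
$\sup|g|$. For $g=(g_1,\dots,g_p)$ with $[g_i]_s\le1/2$, let $P_g$ be the law
under which $Y$ is uniform and, given $Y=y$, the $X_i$ are independent with
densities
\[
\tfrac12\bigl(1+x\,g_i(y)\bigr),\qquad -1\le x\le1 .
\]
Then $m_i=g_i/3$ and $\sigma_{ij}=\frac19\int g_ig_j$. By Hoeffding's lemma,
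$P_g\in\cP$, and $P_g\in\cP^\circ$ if at most two of the $g_i$ are nonzero.

The lower bounds of Theorems~\ref{thm:rates}--\ref{thm:clip} use only the
laws $P_g$. For $s>1/4$ these satisfy the hypotheses of Theorem~1 of DLS, in
the sense made precise in Lemma~\ref{lem:DLS}. They are smooth in $x$ and
rough in $y$. The isotropic examples of DLS, with smoothness above $3/4$, are
not the subject of our lower bounds.

\subsection{Asymptotic behavior of positive estimators}

\begin{thm}\label{thm:rates}
Let $1/4<s\le1/2$. Then $\inf\Delta(\hS;\cP)\asymp r_n(d)$, where
\begin{enumerate}
\item[(i)] $d=1$ if the infimum is over all estimators;
\item[(ii)] $d=\log p$ if it is over positive estimators;
\item[(iii)] $d=\infty$ if it is over positive pairwise estimators.
\end{enumerate}
These orders are attained by $S_1$, $(S_{\log p})^\sharp$ and $S(\Pi^*)$,
respectively.
\end{thm}

\begin{cor}\label{cor:eff}
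Let $p\ge3$. If $1/4<s\le1/2$, an efficient estimator always exists, an
efficient positive estimator exists if and only if
$\log p=o(n^{1-1/(4s)})$, and no positive pairwise estimator is efficient.
If $1/2<s\le1$, the positive pairwise estimator $S(\Pi^*)$ is efficient for
every $p$.
\end{cor}

Theorem~1 of DLS is stated for a fixed density, without uniformity. The next
result shows that even this form cannot hold for a positive pairwise
estimator.

\begin{thm}[Failure at a fixed density]\label{thm:fixed}
Let $1/4<s<1/2$ and $p=3$. For every sequence of positive pairwise
estimators there is a law $P_g$, not depending on $n$, under which
\[
\limsup_{n\to\infty}\ \max_{i,j}\ n\,\E(\hat\sigma_{ij}-\sigma_{ij})^2
=\infty .
\]
\end{thm}

Truncating the eigenvalues of a pairwise estimator produces an estimator
that is no longer pairwise, so it escapes Theorem~\ref{thm:fixed}. It fails
instead in polynomial dimension, whatever pairwise estimator one starts from.

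\begin{thm}[Eigenvalue truncation]\label{thm:clip}
Let $1/4<s\le1/2$, $n\ge n_0$ and $p\ge3$. Every pairwise estimator $\tS$
satisfies
\[
\max\bigl\{\Delta(\tS;\cP),\ \Delta(\tS_+;\cP)\bigr\}\ge c\,r_n(p).
\]
In particular, if $\tS$ is efficient and $p\ge n^{1-1/(4s)}$, then $\tS_+$ is
not efficient.
\end{thm}

Projection in the maximum norm therefore tolerates exponentially more
covariates than truncation. Truncation is, however, optimal in order if one
wants to estimate $v^\top\Sigma v=\Var(\E[v^\top X|Y])$ in every direction.
Put
\[
\Delta^\circ(\hS)=\sup_{P\in\cP^\circ}\sup_{|v|=1}
\Bigl\{\|v^\top(\hS-\Sigma)v\|_2-\sqrt{\Var(v^\top Hv)/n}\Bigr\}.
\]

\begin{thm}[All directions]\label{thm:dir}
Let $1/4<s\le1/2$. Then $\Delta^\circ(S_1)\le Cr_n(1)$ for $n\ge n_0$ and
every $p$, whereas
\[
\inf_{\hS\ \mathrm{positive}}\Delta^\circ(\hS)\ \asymp\
\inf_{\hS\ \mathrm{positive,\ equivariant}}\Delta(\hS;\cP^\circ)\ \asymp\
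r_n(p).
\]
Both orders are attained by $(S_p)_+$.
\end{thm}

\section{Construction of the unfavourable laws}\label{sec:constr}

Let $1/4<s\le1/2$, $1\le d\le d_n$ and $0<\gamma\le1/32$. In this section and
in the proofs of the lower bounds,
\[
k=\lceil K(d)\rceil,\qquad a=\gamma k^{-s},\qquad \rho=a^2/18 .
\]
Thus $\rho\ge c\gamma^2r_n(d)$. The symbol $o(1)$ refers to $n\to\infty$ with
$\gamma$ fixed, and is uniform in all other quantities.

Cut $[0,1]$ into $k$ equal cells $J_b$. Put
$\psi_b(y)=\sin(2\pi ky)\one_{J_b}(y)$ and
\[
h_\omega=a\sum_{b=1}^k\omega_b\psi_b,\qquad \omega\in\{-1,1\}^k .
\]
Since $|h_\omega|\le a$ and $h_\omega$ is $2\pi ak$-Lipschitz,
\begin{equation}\label{eq:h}
[h_\omega]_s\le2\pi\gamma<\tfrac14,\qquad
\frac19\int h_\omega h_{\omega'}=\frac\rho k\sum_b\omega_b\omega'_b .
\end{equation}
Let $N_b$ be the number of $Y_t$ in $J_b$, put $\lambda_b=a^2N_b$, and define
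\[
G=\Bigl\{\max_b\lambda_b\le\gamma,\ \ \sum_b\lambda_b^2\le\gamma^2d\Bigr\}.
\]
For uniform $Y$ we have $\P(G)=1-o(1)$, by Lemma~\ref{lem:G}.

Fix a base point $g^0$ with $[g_i^0]_s\le1/4$, and let $\Sigma^0$ be the
matrix of $P_{g^0}$. Write $\E_0$ for the expectation under $P_{g^0}$
\emph{given $Y_1,\dots,Y_n$}. Adding $\pm a\psi_b$ to $g_i^0$ gives the
likelihood ratio
\[
L_{ib}^\pm=\prod_{t:Y_t\in J_b}(1\pm w_{it}),\qquad
w_{it}=\frac{a\psi_b(Y_t)X_{it}}{1+X_{it}g_i^0(Y_t)} .
\]
Set
\[
A_{ib}=\frac{L_{ib}^++L_{ib}^-}2,\quad B_{ib}=\frac{L_{ib}^+-L_{ib}^-}2,\quad
T_{ib}=\frac{B_{ib}}{A_{ib}},\quad \tau_{ib}=\E_0[A_{ib}T_{ib}^2].
\]
Note that $|T_{ib}|\le1$, and that blocks with different indices $(i,b)$ are
independent under $\E_0$.

Now take $g_i=g_i^0+h_\omega$ and $g_j=g_j^0+h_{\omega'}$, and leave the other
coordinates unchanged. Let the pairs $(\omega_b,\omega_b')$ be independent,
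with uniform margins and correlation $\kappa$. The resulting mixture of laws
of the sample has density
\begin{equation}\label{eq:pair}
\prod_b\bigl(A_{ib}A_{jb}+\kappa B_{ib}B_{jb}\bigr)
\end{equation}
with respect to $P_{g^0}^{\otimes n}$. For $\kappa=-3/4$, denote this mixture
by $\bar P_{ij}$ and its density by $q_{ij}$.

No three random signs have all their correlations equal to $-3/4$, since
their sum would have negative variance. The three mixtures can nevertheless
be realized together. For distinct $i,j,l$ define
\begin{equation}\label{eq:q}
q_{ijl}=\prod_bA_{ib}A_{jb}A_{lb}\Bigl\{1-\frac34\sum_{\rm cyc}
T_{ib}T_{jb}\,\frac{1-T_{lb}^2}{1-\tau_{lb}}\Bigr\}\quad\text{on }G,
\end{equation}
and $q_{ijl}=1$ off $G$. The sum runs over the three cyclic permutations of
$(i,j,l)$.

\begin{prop}\label{prop:triple}
The function $q_{ijl}$ is a probability density with respect to
$P_{g^0}^{\otimes n}$. On $G$, integrating out the sample of $X_l$ gives
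$q_{ij}$, and likewise for the other two pairs. Moreover
$\E_0q_{ijl}^2\le e^{3\gamma^2d}$.
\end{prop}

For a given estimator, let $\delta_{ij}$ be the largest root mean squared
error of $\hat\sigma_{ii}$, $\hat\sigma_{jj}$ and $\hat\sigma_{ij}$ over the
laws that make up $\bar P_{ij}$.

\begin{prop}\label{prop:lower}
\begin{enumerate}
\item[(a)] Suppose $g_1^0+g_2^0+g_3^0=0$. For $n$ large enough, depending
only on $s$ and $\gamma$, every positive pairwise estimator has
$\max(\delta_{12},\delta_{13},\delta_{23})\ge\rho/16$.
\item[(b)] Let $g^0=0$ and $d=\min(\log p,d_n)$. Every estimator satisfies
\[
P_0^{\otimes n}(\hS\succeq0)\le216\max_{i\ne j}\frac{\delta_{ij}^2}{\rho^2}
+Cp^{-1/4}+o(1).
\]
\end{enumerate}
\end{prop}

Part (b) also shows that negative eigenvalues are typical. Suppose that
$s<1/2$ and $\log p/n^{1-1/(4s)}\to\infty$, and take any estimator whose
entries have mean squared error $O(1/n)$ uniformly over $\cP$. If $X$ is
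uniform on the cube and independent of a uniform $Y$, this estimator has a
negative eigenvalue with probability tending to one.

\section{Conclusion}

For $1/4<s\le1/2$, the possible negative eigenvalues of an efficient pairwise
estimator of $\Cov(\E[X|Y])$ cannot be removed by a better pairwise
construction. A repair has to look at the covariates jointly. Eigenvalue
truncation can work only while $p=o(n^{1-1/(4s)})$. Projection of a slicing
estimator in the maximum norm works while $\log p=o(n^{1-1/(4s)})$, and no
method goes further.

Our rates are sharp up to constants, and our estimators use the value of $s$.
Theorem~\ref{thm:clip} is only a lower bound on $\cP$, since we analyse the
truncated estimator under the stronger Assumption~\ref{ass:2}. We have not
treated $s\le1/4$.

\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lin}}]
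We have $\X u=\mu+\xi$ and $u^\top\bar Hu=(|\mu|^2+2\xi^\top\mu)/n$, which
gives \eqref{eq:lin}. Both $\Pi_{k_0}-\one\one^\top/n$ and $I-\Pi_{k_0}$ are
orthogonal projections, so $W\succeq0$. The slices are nested, hence
$D_k\Pi_{k_0}=\Pi_{k_0}$. Expanding
\[
(\mu+\xi)^\top(D_k-\Pi_{k_0})(\mu+\xi)-\mu^\top(I-\Pi_{k_0})\mu
\]
gives \eqref{eq:cone}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:triple}}]
We work on $G$ and in one cell, drop the index $b$, and name the coordinates
$1,2,3$. With $x_i=T_i^2\in[0,1]$,
\[
\sum_{\rm cyc}|T_1T_2|(1-T_3^2)\le\frac12\sum_{\rm cyc}(x_1+x_2)(1-x_3)
=\sum_ix_i-\sum_{i<j}x_ix_j\le1 .
\]
The last inequality holds because the polynomial is affine in each variable
and equals $0$ or $1$ at the vertices of the cube. Lemma~\ref{lem:AB} gives
$\tau_i\le\lambda\le1/4$. Hence the braces in \eqref{eq:q} are nonnegative.

Put $\beta_i=(1-T_i^2)/(1-\tau_i)\in[0,4/3]$. The factor of the cell is
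\[
q=A_1A_2A_3-\tfrac34\sum_{\rm cyc}B_1B_2A_3\beta_3 .
\]
Since $\E_0A_3=\E_0[A_3\beta_3]=1$ and $\E_0B_3=0$, integrating the third
block gives $A_1A_2-\frac34B_1B_2$. This has integral one, and the first two
assertions follow.

Since $\E_0[A_iB_i]=0$, the two terms of $q$ are orthogonal. By
Lemma~\ref{lem:AB} and the triangle inequality,
\[
\E_0q^2\le\cosh^3(\lambda/2)+9\sinh^2(\lambda/2)\cosh(\lambda/2)
\le1+3\lambda^2
\]
for $\lambda\le1/32$. Multiplying over the cells completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lower}}]
For a symmetric matrix $M$ put $F_{ij}(M)=\frac12(M_{ii}+M_{jj})+2M_{ij}$.
Then
\[
(F_{ij}+F_{il}+F_{jl})(M)=(e_i+e_j+e_l)^\top M(e_i+e_j+e_l).
\]
Let $E_{ij}=\{F_{ij}(\hS-\Sigma^0)\ge0\}$. If $g_i^0+g_j^0+g_l^0=0$, the
quadratic form above vanishes at $\Sigma^0$. Therefore
\begin{equation}\label{eq:cover}
\{\hS\succeq0\}\subset E_{ij}\cup E_{il}\cup E_{jl}.
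\end{equation}

Under a component of $\bar P_{ij}$,
\[
F_{ij}(\Sigma-\Sigma^0)=\rho+\frac{2\rho}k\sum_b\omega_b\omega_b'
+\frac19\int(g_i^0+2g_j^0)h_\omega+\frac19\int(g_j^0+2g_i^0)h_{\omega'} .
\]
Its mean under the prior is $-\rho/2$. Since $\int\psi_b=0$, we have
$|\int g\psi_b|\le[g]_sk^{-s-1}$. Its standard deviation is thus at most
$2\rho k^{-1/2}+Cak^{-s-1/2}=o(\rho)$. Also
$\|F_{ij}(\hS-\Sigma)\|_2\le3\delta_{ij}$. Markov's inequality, applied to the
square of $F_{ij}(\hS-\Sigma^0)+\rho/2$, yields
\begin{equation}\label{eq:Eij}
\bar P_{ij}(E_{ij})\le72\,\delta_{ij}^2/\rho^2+o(1).
\end{equation}

(a) Let $Q$ have density $q_{123}$. For a pairwise estimator, $E_{ij}$ depends
only on the sample of $(X_i,X_j,Y)$. Hence
$Q(E_{ij}\cap G)=\bar P_{ij}(E_{ij}\cap G)$ by
Proposition~\ref{prop:triple}. From \eqref{eq:cover} and \eqref{eq:Eij},
\[
1\le216\max(\delta_{12},\delta_{13},\delta_{23})^2/\rho^2+o(1),
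\]
which proves (a).

(b) A general estimator can see the third covariate, so we hide it among
many others. Take three disjoint sets of $p'=\lfloor p/3\rfloor$ coordinates,
and let $i,j,l$ range over them respectively. Put
$\eta^2=e^{3\gamma^2d}/p'\le Cp^{-1/2}$, and let $\bar q$ be the average of
the $q_{ijl}$.

We work on $G$. Densities attached to disjoint triples are independent under
$\E_0$. The proportion of pairs of triples that overlap is at most $3/p'$.
Proposition~\ref{prop:triple} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:hide1}
\E_0(\bar q-1)^2\le3\eta^2 .
\end{equation}
For fixed $i,j$, the variables $q_{ijl}-q_{ij}$ are centered and independent
given the samples of $X_i$, $X_j$ and $Y$. Hence
\begin{equation}\label{eq:hide2}
\E_0\Bigl(\frac1{p'}\sum_lq_{ijl}-q_{ij}\Bigr)^2\le\eta^2 ,
\end{equation}
and likewise for the other two pairs.

By \eqref{eq:hide1}, the probability of $\{\hS\succeq0\}\cap G$ is at most
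$\sqrt3\,\eta$ plus its probability under the density $\bar q$. Apply
\eqref{eq:cover} to each triple in the average $\bar q$, and in the term
containing $E_{ij}$ average first over $l$. Treat the other two terms in the
same way. By \eqref{eq:hide2},
\[
P_0^{\otimes n}(\hS\succeq0)\le\P(G^c)+\sqrt3\,\eta
+3\Bigl(\eta+\max_{i\ne j}\bar P_{ij}(E_{ij})\Bigr).
\]
We conclude with \eqref{eq:Eij}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rates}}]
\emph{Upper bounds.} The vectors $u_\pm=(e_i\pm e_j)/2$ are regular, and
$M_{ij}=u_+^\top Mu_+-u_-^\top Mu_-$ for symmetric $M$. By
Lemma~\ref{lem:upper}(a),
\[
\|(S_d-\bar H)_{ij}\|_2\le Cr_n(d).
\]
Since $\|\bar H_{ij}-\sigma_{ij}\|_2=\sqrt{C_{ij}/n}$, this proves the upper
bounds in (i) and (iii). It also proves the one in (ii) when $\log p>d_n$,
because $S(\Pi^*)$ is positive.

Otherwise take $d=\log p$, and apply Lemma~\ref{lem:upper}(b) to the set
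$\cU$ of all the $u_\pm$, which has at most $2p^2\le e^{3d}$ elements. Then
\[
\|S_d^\sharp-S_d\|_{\max}\le\|W-S_d\|_{\max}
\le2\max_{u\in\cU}|u^\top(W-S_d)u|,
\]
and the right side has $L^2$ norm at most $Cr_n(d)$.

\emph{Lower bounds.} Take $g^0=0$ and $\gamma=1/32$. If every $g_i$ is zero or
of the form $h_\omega$, then $C_{ij}\le Ca^2$. Since $na^2\to\infty$,
\begin{equation}\label{eq:negl}
\sqrt{C_{ij}/n}=o(\rho).
\end{equation}
It is therefore enough to bound the root mean squared errors from below.

For (i), take $d=1$. Compare $P_0$, where $\sigma_{11}=0$, with the uniform
mixture of the laws with $g_1=h_\omega$ and all other $g_i=0$, where
$\sigma_{11}=\rho$. The mixture has density $\prod_bA_{1b}$. On $G$ its second
moment is at most $\prod_b\cosh(\lambda_b/2)\le e^{\gamma^2}$. The total
variation distance is thus at most $1/4$ for large $n$. Let $\delta$ be the
largest root mean squared error of $\hat\sigma_{11}$ over these laws. The
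test that rejects when $\hat\sigma_{11}\ge\rho/2$ shows that
$8\delta^2/\rho^2\ge3/4$.

For (ii), Proposition~\ref{prop:lower}(b) gives the bound when $p$ exceeds a
constant. For the remaining $p$ it follows from (i). For (iii), use
Proposition~\ref{prop:lower}(a) with $d=d_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:eff}}]
For $s\le1/2$ we have $d_n\ge n^{1-1/(4s)}$. Hence $\sqrt n\,r_n(d)\to0$ if
and only if $d=o(n^{1-1/(4s)})$, and Theorem~\ref{thm:rates} applies. For
$s>1/2$, use Lemma~\ref{lem:upper}(a) with the vectors $u_\pm$, and note that
$r_n(\infty)=o(n^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fixed}}]
We use a Baire category argument. Let
$\mathcal O=\{g\in\mathcal B:[g]_s<1/2\}$, and suppose that the upper limit is
finite for every $g\in\mathcal O^3$.

Fix a pair $i<j$. The largest root mean squared error of $\hat\sigma_{ii}$,
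$\hat\sigma_{jj}$ and $\hat\sigma_{ij}$ under $P_g$ depends only on
$(g_i,g_j)$. Call it $\mathcal R_n^{ij}(g_i,g_j)$. It is lower semicontinuous
by Fatou's lemma. The sets
\[
\bigl\{(g_i,g_j)\in\mathcal O^2:\ \sqrt n\,\mathcal R_n^{ij}(g_i,g_j)\le N
\text{ for all }n\ge N\bigr\},\qquad N\ge1,
\]
are closed in $\mathcal O^2$ and cover it. By Baire's theorem, the union
$U_{ij}$ of their interiors is open and dense in $\mathcal O^2$.

Let $\mathcal T=\{g\in\mathcal B^3:g_1+g_2+g_3=0\}$. Each map
$g\mapsto(g_i,g_j)$ is a linear homeomorphism from $\mathcal T$ onto
$\mathcal B^2$. The preimage of each $U_{ij}$ is therefore open and dense in
$\{g\in\mathcal T:\max_i[g_i]_s<1/4\}$. Choose $g^0$ in this set and in all
three preimages.

There are $N$ and $\eta>0$ such that, for all three pairs and all $n\ge N$,
we have $\mathcal R_n^{ij}\le N/\sqrt n$ whenever $g_i$ and $g_j$ are within
$\eta$ of $g_i^0$ and $g_j^0$. Choose $\gamma\le1/32$ with $2\pi\gamma<\eta$,
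and take $d=d_n$. By \eqref{eq:h} and Proposition~\ref{prop:lower}(a),
\[
N/\sqrt n\ge\rho/16\ge c\gamma^2n^{-2s/(2s+1)}
\]
for all large $n$. This is impossible when $s<1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clip}}]
Take $d=\min(p,d_n)$ and $g^0=0$. The constant $\gamma$ is fixed at the end.
Consider the laws with $g_i=h_{\omega^i}$ for every $i$. Let $\delta$ be the
largest root mean squared error, over these laws, of an entry of $\tS$ or of
$\tS_+$. By \eqref{eq:negl} it suffices to rule out $\delta\le\rho/32$.

Assume this inequality. The nuclear norm of $\tS$ is
$\|\tS\|_*=2\tr\tS_+-\tr\tS$, and $\sigma_{ii}=\rho$. Hence
\begin{equation}\label{eq:nuc}
\bigl\|\,\|\tS\|_*\bigr\|_2\le3p(\rho+\delta)\le4p\rho .
\end{equation}
We shall show that an accurate pairwise estimator has a larger nuclear norm.

For $0\le\kappa\le1/4$ draw $\omega^0$ uniformly. Given $\omega^0$, draw the
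signs $\omega^i_b$ independently, with means $\sqrt\kappa\,\omega_b^0$. Write
$\E_\kappa$ for the joint expectation over the signs and the sample. Each pair
of covariates then has the density \eqref{eq:pair}. As $\tS$ is pairwise,
\[
\varphi(\kappa)=\E_\kappa\Bigl[\one_G\sum_{i\ne j}\tilde\sigma_{ij}\Bigr]
\]
is a polynomial in $\kappa$. By \eqref{eq:h} and the independence of $G$ and
the signs,
\[
|\varphi(\kappa)-p(p-1)\P(G)\kappa\rho|\le p(p-1)\delta .
\]
For large $n$ we have $\P(G)\ge1/2$, so that
$\varphi(1/4)-\varphi(0)\ge p(p-1)\rho/16$. Fix $\kappa\in(0,1/4)$ with
\begin{equation}\label{eq:slope}
\varphi'(\kappa)\ge p(p-1)\rho/4 .
\end{equation}

Given $\omega^0$ and the $Y_t$, the blocks $(i,b)$ are independent, with
densities $A_{ib}+\sqrt\kappa\,\omega_b^0B_{ib}$. Define
\[
\zeta_{ib}=\frac{B_{ib}}{A_{ib}+\sqrt\kappa\,\omega_b^0B_{ib}},\qquad
V_{ij}=\sum_b\zeta_{ib}\zeta_{jb}\ \ (i\ne j),\qquad V_{ii}=0 .
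\]
Multiplying the conditional density of the pair $(i,j)$ by
$\zeta_{ib}\zeta_{jb}$ replaces its $b$th factor by $B_{ib}B_{jb}$. Summing
over $b$ and averaging over $\omega^0$ gives the derivative of
\eqref{eq:pair}. We obtain a discrete analogue of the formula of Price (1958):
\begin{equation}\label{eq:price}
\varphi'(\kappa)=\E_\kappa\bigl[\one_G\tr(\tS V)\bigr].
\end{equation}

To bound $V$, condition on $\omega^0$ and on responses in $G$. The
$\zeta_{ib}$ are independent, and they are centered because $\E_0B_{ib}=0$.
Moreover
\[
|\zeta_{ib}|\le2|T_{ib}|,\qquad
T_{ib}=\tanh\Bigl(\sum_{t:Y_t\in J_b}\artanh w_{it}\Bigr).
\]
Under either density $L_{ib}^\pm$, the $N_b$ summands are independent and
bounded by $2a$. Their means are $\pm\E_0[w_{it}\artanh w_{it}]$, of modulus
at most $2a^2$. The block has a mixture of these two densities. By
Hoeffding's inequality, $\zeta_{ib}$ therefore has sub-Gaussian norm at most
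$C(\sqrt{\lambda_b}+\lambda_b)\le 2C\sqrt{\lambda_b}$.

Apply Lemma~\ref{lem:conc}(b) to the vectors
$Z_b=(\zeta_{ib})_{i\le p}/\sqrt{\lambda_b}$, omitting empty cells. Their
coordinates are independent and centered, so their covariance matrices are
diagonal. Thus $V$ is the off-diagonal part of
$\sum_b\lambda_b(Z_bZ_b^\top-\E Z_bZ_b^\top)$. Removing the diagonal at most
doubles the operator norm, and so
\[
\bigl\|\one_G\|V\|_{\op}\bigr\|_2\le C\gamma p .
\]
Now $|\tr(\tS V)|\le\|\tS\|_*\|V\|_{\op}$. With \eqref{eq:nuc},
\eqref{eq:slope} and \eqref{eq:price}, this gives
$p(p-1)\rho/4\le4C\gamma p^2\rho$. The constant $C$ is absolute, so a small
enough $\gamma$ gives a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dir}}]
\emph{Upper bounds.} The bound for $S_1$ is Lemma~\ref{lem:upper}(a). The same
lemma handles $p>d_n$, where $S_p$ is positive. If $p\le d_n$, apply
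Lemma~\ref{lem:upper}(b) with $d=p$ to a $1/4$-net $\cU$ of the unit sphere
with at most $9^p\le e^{3p}$ points. Since $W\succeq0$,
\[
\|(S_p)_+-S_p\|_{\op}\le\|W-S_p\|_{\op}
\le2\max_{u\in\cU}|u^\top(W-S_p)u| .
\]
Thus $\|v^\top((S_p)_+-\bar H)v\|_2\le Cr_n(p)$ for $|v|\le1$. This gives both
upper bounds, and $(S_p)_+$ is equivariant.

\emph{Lower bounds.} For $p<512$ they follow from the proof of
Theorem~\ref{thm:rates}(i), which uses only $\hat\sigma_{11}$ and laws in
$\cP^\circ$. Let $p\ge512$ and $d=\min(p,d_n)$. Consider
\[
X=u\,h_\omega(Y)+\varepsilon,\qquad |u|\le2,
\]
where $Y$ is uniform and $\varepsilon$ is an independent standard normal
vector. These laws lie in $\cP^\circ$. They have $\Sigma=9\rho\,uu^\top$ and
$\sqrt{\Var(v^\top Hv)/n}=o(\rho)$ for $|v|=1$.

Let $\delta$ be the supremum of $\|v^\top(\hS-\Sigma)v\|_2$ over these laws and
over unit vectors $v$. The family is invariant under rotations, so for an
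equivariant estimator the supremum is unchanged if we fix $v=e_1$. Both lower
bounds will follow once we show that $\delta\ge\rho/80$ for every positive
estimator.

Draw $\omega$ uniformly. Independently, draw $u$ from $\mathcal N(0,I/p)$
conditioned on $|u|\le2$. Put $\nu_b=a^2\sum_t\psi_b(Y_t)^2\le\lambda_b$. For
the cells with $\nu_b>0$, put
\[
Z_b=a\nu_b^{-1/2}\sum_t\psi_b(Y_t)X_t,\qquad
\Gamma=\sum_b\nu_b(Z_bZ_b^\top-I).
\]
Given $u$ and the responses, the $Z_b$ are independent, and $Z_b$ is
$\sqrt{\nu_b}\,\omega_bu$ plus an independent standard normal vector. On $G$
they are centered with bounded sub-Gaussian norms. The conditional mean of
$\Gamma$ is $\sum_b\nu_b^2uu^\top$, of norm at most $4\gamma^2p$. By
Lemma~\ref{lem:conc}(b), we can fix $\gamma$ so that, for large $n$,
\[
\P(\|\Gamma\|_{\op}>p/2)\le1/8 .
\]

The posterior density of $u$ on the ball is proportional to $e^{-U(u)}$, where
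\[
U(u)=\frac12\Bigl(p+\sum_b\nu_b\Bigr)|u|^2
-\sum_b\log\cosh\bigl(\sqrt{\nu_b}\,Z_b^\top u\bigr).
\]
This function is even, and $\nabla^2U\succeq pI-\Gamma$. The inequality of
Brascamp and Lieb (1976) states that a density $e^{-U}$ on a convex set, with
$\nabla^2U\succeq\alpha I$ and $\alpha>0$, has covariance at most
$\alpha^{-1}I$. Hence $\E[uu^\top|\text{sample}]\preceq(2/p)I$ when
$\|\Gamma\|_{\op}\le p/2$.

Since $\hS\succeq0$, the variable $u^\top\hS u$ is nonnegative, and on this
event its posterior mean is at most $2\tr\hS/p$. By Markov's inequality, with
probability at least $3/4$,
\[
u^\top\hS u\le16\tr\hS/p .
\]
By Chebyshev's inequality, the three bounds
\[
u^\top\hS u\ge9\rho|u|^4-4\delta|u|^2,\qquad
\tr\hS/p\le36\rho/p+4\delta,\qquad |u|^2\ge1/2
\]
fail with probabilities at most $1/16$, $1/16$ and $11/p$. All four
inequalities therefore hold together at some outcome. This gives
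$9\rho/4-16\delta\le576\rho/p+64\delta$, and so $\delta\ge\rho/80$.
\end{proof}

\subsection{Technical Results}\label{sec:tech}

\begin{lem}[Concentration]\label{lem:conc}
The constants in this lemma depend only on $C_0$.
\begin{enumerate}
\item[(a)] Let $d\ge1$ and $|\cU|\le e^{3d}$. For each $u\in\cU$ let $\xi^u$ be
a vector with independent centered coordinates of sub-Gaussian norm at most
$C_0$. For a fixed matrix $R$ and fixed vectors $z^u$,
\begin{align*}
\bigl\|\max_u|\xi^{u\top}R\xi^u-\E\,\xi^{u\top}R\xi^u|\bigr\|_2
&\le C(\sqrt d\,\|R\|_F+d\,\|R\|_{\op}),\\
\bigl\|\max_u|z^{u\top}\xi^u|\bigr\|_2&\le C\sqrt d\,\max_u|z^u| .
\end{align*}
\item[(b)] Let $Z_b\in\R^p$ be independent and centered, with $v^\top Z_b$ of
sub-Gaussian norm at most $C_0$ for $|v|=1$. If $0\le\nu_b\le\gamma$ and
$\sum_b\nu_b^2\le\gamma^2p$, the operator norm of
$\sum_b\nu_b(Z_bZ_b^\top-\E Z_bZ_b^\top)$ has $L^2$ norm at most $C\gamma p$.
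\end{enumerate}
\end{lem}

\begin{proof}
The Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem~1.1)
states that each centered quadratic form exceeds
$C(\sqrt x\,\|R\|_F+x\|R\|_{\op})$ in modulus with probability at most
$2e^{-x}$. Take a union bound and integrate in $x$. The linear forms are
handled in the same way with Hoeffding's inequality. For (b), apply (a) to a
$1/4$-net of the sphere, with $d=p$, $\xi^u=(u^\top Z_b)_b$ and
$R=\operatorname{diag}(\nu_b)$.
\end{proof}

\begin{lem}[Remainder and distance to the cone]\label{lem:upper}
Let $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $u$ is regular, then $\|u^\top(S_d-\bar H)u\|_2\le Cr_n(d)$. This
holds for all $d\ge1$ when $1/4<s\le1/2$, and for $d=\infty$ when $0<s\le1$.
\item[(b)] Let $1/4<s\le1/2$ and $1\le d\le d_n$. Let $\cU$ be a set of at most
$e^{3d}$ regular vectors. There is a random matrix $W\succeq0$ with
\[
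\bigl\|\max_{u\in\cU}|u^\top(S_d-W)u|\bigr\|_2\le Cr_n(d).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By translation invariance we may assume $\E X=0$. Then $|u^\top m|\le1$ for
regular $u$, and $\|(u^\top\bar X)^2\|_2\le C/n$. The other terms are bounded
conditionally on the responses. The coordinates of $\xi$ are then independent,
centered and sub-Gaussian, with variances at most one.

For $R=\Pi^*$ we have $|(I-R)\mu|^2\le nd_n^{-2s}$. Also
$\|\xi^\top R\xi\|_2\le Cd_n$ by Lemma~\ref{lem:conc}(a), since $R$ is a
projection of rank at most $\lceil d_n\rceil$. So \eqref{eq:lin} has $L^2$
norm at most
\[
C\bigl(d_n^{-2s}+d_n^{-s}n^{-1/2}+d_n/n\bigr)\le Cr_n(\infty).
\]

Now let $d\le d_n$ and $s\le1/2$. Each slice has between $2$ and $2n/k$
elements. If $\theta_b$ is the range of the responses in $I_b$, then
$\sum_b\theta_b\le1$. By concavity,
\begin{equation}\label{eq:approx}
|(I-\Pi_k)\mu|^2\le\frac{2n}k\sum_b\theta_b^{2s}\le2nk^{-2s}.
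\end{equation}
The same bound holds for every smaller power of two.

The matrix $D_k$ is the identity on the range of $\Pi_k$. It multiplies by
$-1/(|I_b|-1)$ the vectors supported on $I_b$ with zero sum. Hence
\[
\|D_k\|_{\op}\le1,\qquad \|D_k\|_F^2\le2k,\qquad
D_k-I=(I-\Pi_k)(D_k-I)(I-\Pi_k).
\]
Its diagonal is zero, so $\xi^\top D_k\xi$ is centered. Thus \eqref{eq:lin} has
$L^2$ norm at most $C(k^{-2s}+k^{-s}n^{-1/2}+\sqrt k/n)$. Since
$k^{-s}n^{-1/2}\le k^{-2s}+1/n$, this is at most $Cr_n(d)$ by \eqref{eq:K}.
This proves (a).

For (b), let $k_0$ be the largest power of two not exceeding
$\min(k,\sqrt{Kd})$. Then $\sqrt{Kd}/8\le k_0\le\sqrt{Kd}$. Take $W$ from
Proposition~\ref{prop:lin}. The matrix $D_k-\Pi_{k_0}=D_k(I-\Pi_{k_0})$ has
operator norm at most $1$ and Frobenius norm at most $\sqrt{2k}$. The mean of
$\xi^\top(D_k-\Pi_{k_0})\xi$ lies in $[-k_0,0]$. By \eqref{eq:cone},
\eqref{eq:approx} and Lemma~\ref{lem:conc}(a), the norm in (b) is at most
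\[
C\Bigl(k^{-2s}+k_0^{-s}\sqrt{d/n}+\frac{k_0+\sqrt{kd}+d}{n}\Bigr).
\]
By \eqref{eq:K}, the first and last terms are at most $Cr_n(d)$. The square
of the middle term is at most a constant times
\[
(Kd)^{-s}d/n=r_n(d)^2(d/K)^{1/2-s}\le r_n(d)^2 .\qedhere
\]
\end{proof}

\begin{lem}[Cell counts]\label{lem:G}
In the setting of Section~\ref{sec:constr}, $\P(G)=1-o(1)$.
\end{lem}

\begin{proof}
Since $k\ge d_n$, we have $n/k\le k^{2s}$. Also $\E e^{N_b}\le e^{2n/k}$.
Therefore
\[
\P(\max_b\lambda_b>\gamma)\le k\exp(2k^{2s}-k^{2s}/\gamma)=o(1).
\]
Next, $\sum_bN_b^2=n+2N'$, where $N'$ counts the pairs of responses that share
a cell. The indicators of these events are pairwise independent, with mean
$1/k$. The mean and the variance of $N'$ are thus at most $n^2/(2k)$. As
$k\le n$, Chebyshev's inequality gives $\sum_bN_b^2\le3n^2/k$ with probability
at least $1-2/n$. On this event,
\[
\sum_b\lambda_b^2\le3\gamma^4n^2k^{-4s-1}\le3\gamma^4d\le\gamma^2d .\qedhere
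\]
\end{proof}

\begin{lem}[Moments of the likelihood ratios]\label{lem:AB}
For each block $(i,b)$, with the indices omitted,
\begin{gather*}
\E_0A=1,\qquad \E_0B=\E_0[AB]=0,\qquad \tau\le\lambda,\\
\E_0A^2\le\cosh(\lambda/2),\qquad \E_0B^2\le\sinh(\lambda/2).
\end{gather*}
\end{lem}

\begin{proof}
The $w_t$ are independent and centered, and $|w_t|<1$. Their variances satisfy
$v_t\le4a^2/9$, so $\sum_tv_t\le\lambda/2$. We have
\[
\E_0L^\pm=1,\qquad \E_0(L^\pm)^2=\prod_t(1+v_t),\qquad
\E_0[L^+L^-]=\prod_t(1-v_t).
\]
This gives the equalities. It also shows that $\E_0A^2$ and $\E_0B^2$ are the
sums of the elementary symmetric polynomials in the $v_t$ of even and odd
degree, respectively. The one of degree $r$ is at most $(\lambda/2)^r/r!$.
Finally, $B^2/A\le(\sqrt{L^+}-\sqrt{L^-})^2$, so
\[
\tau\le2-2\prod_t\E_0\sqrt{1-w_t^2}\le2-2\prod_t(1-v_t)\le\lambda .\qedhere
\]
\end{proof}

\begin{lem}[The hypotheses of DLS]\label{lem:DLS}
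Let $1/4<s\le1/2$. The densities $f$ of $(X_i,X_j,Y)$, $i\ne j$, under the laws
$P_g$ have the following properties, uniformly in $g$.
\begin{enumerate}
\item[(a)] They lie between $1/16$ and $9/16$ on $[-1,1]^2\times[0,1]$.
\item[(b)] In a tensor product basis, their coefficients satisfy
$\sum_l(f_l/c_l)^2<1$ for a fixed decreasing sequence $c_l$. There are sets
$M_n$ with $|M_n|=o(n)$ and $\sup_{l\notin M_n}c_l^2$ of order
$\sqrt{|M_n|}/n$.
\item[(c)] Some estimator $\hat f$ with values in $[1/16,9/16]$ satisfies
$\E\|\hat f-f\|_{L^3}^6\le Cn^{-6\alpha}$ with $\alpha>1/6$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $f=\frac14(1+x_ig_i(y))(1+x_jg_j(y))$, which gives (a).

For (b), use products of Legendre polynomials in $(x_i,x_j)$ and Haar
functions in $y$. Only the four polynomials $1,x_i,x_j,x_ix_j$ occur, and
their coefficients are $s$-H\"older in $y$. Enumerate the basis so that these
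four families fill the odd positions, in increasing Haar order. For
$1/4<s'<s$, the sums $\sum_ll^{2s'}f_l^2$ are then uniformly bounded. Take
$c_l$ to be a large multiple of $l^{-s'}$, and
$M_n=\{l\le n^{2/(4s'+1)}\}$.

For (c), use $k=\lceil d_n\rceil$ equal cells. On a cell $J$ estimate $g_i$ by
$(3k/n)\sum_tX_{it}\one_J(Y_t)$, truncated to $[-1/2,1/2]$. The H\"older
condition and Rosenthal's inequality give
\[
\sup_y\E|\hat g_i(y)-g_i(y)|^6\le C\bigl(k^{-6s}+(k/n)^3\bigr).
\]
Substitute $\hat g_i$ and $\hat g_j$ in $f$. This gives (c) with
$\alpha=s/(2s+1)>1/6$.
\end{proof}

\end{document}
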